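# Sharp Error Floors for Straight-Through Permutation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The Permutation Straight-Through Estimator (PSTE) of Wang et al. learns a binary sub-codebook by rounding a Gumbel-Sinkhorn matrix. Its convergence theorem treats an idealized, noise-free recursion and ends in an unquantified error floor $s_\tau^2+r^{2k}$. We analyze the estimator with its Gumbel noise, its Hungarian rounding and its backward pass through $k$ Sinkhorn iterations. Once $k$ exceeds an explicit threshold, $T$ steps at temperature $\tau$ bring the squared gradient of the expected discrete loss to order $(\tau T)^{-1/2}+\tau^2+\rho^2$. Here $\rho$ is a trapezoid-rule error that vanishes for quadratic losses. No smoothness constant is needed, the floor does not depend on $k$, and both of its terms are attained. We also give a modified estimator that converges at rate $T^{-1/2}$ with no floor.

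## 1. Introduction

A binary network can be stored below one bit per weight if its kernels come from a small sub-codebook. Wang et al. [1] select this sub-codebook by learning a permutation of all $N$ codewords. They add Gumbel noise to a trainable matrix $X$, apply $k$ Sinkhorn iterations at temperature $\tau$ [2], and round the result $P_{\rm GS}$ to a permutation matrix $P_{\rm real}$. PSTE then uses the gradient at $P_{\rm real}$ as the gradient at $P_{\rm GS}$.

Their main theorem concerns an $L$-smooth loss $f$ whose stochastic gradients have second moment at most $\sigma^2$. For a random iterate and an initial loss gap $\Delta_0$, it states that

$$
\mathbb E\|\nabla f(P_{\rm real})\|_2^2=O\Big(\sigma\sqrt{L\Delta_0/T}+L^2(s_\tau^2+r^{2k})\Big).\tag{1}
$$

The sequence $s_\tau\to0$ is unspecified and depends on $X$. The Sinkhorn rate $r<1$ depends on both $X$ and $\tau$. The proof also omits the noise and assumes that gradient steps act directly on $P_{\rm GS}$, although the trained variable is $X$.

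We replace (1) by a sharp guarantee for the recursion in $X$. The left side of (1) cannot tend to zero in general (Property 1), so we bound the gradient of the expected loss $F(X)=\mathbb E f(P_{\rm real})$.

- The mean squared rounding error is of order at most $\tau$, uniformly over $X$ of a given range (Lemma 1).
- PSTE converges to a floor of order $\tau^2+\rho^2$, which is one power of $\tau$ better than the rounding error suggests. For quadratic losses, tuning $\tau$ gives the rate $T^{-2/5}$ (Theorem 1).
- Neither floor term can be improved (Proposition 1).
- A different backward pass removes $\tau^2$, and using loss values removes $\rho^2$ as well (Theorem 2).

## 2. Related Work

**Straight-through estimators.** Besides [1], the closest result is due to Shekhovtsov [3]. For one Bernoulli variable, straight-through Gumbel-softmax is asymptotically unbiased on quadratics and has variance $O(1/\tau)$. Lemma 2 is a non-asymptotic counterpart for permutations, where the relaxation has no closed form and is computed only approximately. The trapezoid rule also underlies the estimators in [4, 5]. The recent analysis [6] concerns coordinatewise rounding with an identity backward pass. We know of no earlier convergence theorem for recursion (2) below.

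**Sinkhorn approximation.** Weed [7] bounds the error of entropic relaxation through the gap between the best and second-best vertices. G. Wang [8] proves a marginal error of $O((1+\omega)/k)$ for general marginals, where $\omega$ is the range of the log-kernel. Pauwels and Vaiter [9] prove that the derivatives of the iterates converge. We need constants that survive $\omega\to\infty$, and derive them in Lemma 4. Its proof follows the evolution of row sums, as in [10], using a sorted-sum Lyapunov function from consensus theory [11] and the entropy argument of [12].

**Perturbed optimization.** Our gap estimates use the isolation argument [13, 14]; see also [15]. Smoothing by noise is developed in [16], and our descent argument is the standard one [17]. Theorem 2 builds on the idea of Kool et al. [18] of computing Gumbel-matching probabilities conditionally on the remaining noise.

## 3. Convergent Permutation Learning

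We first fix the model and the stationarity measure. We then bound the rounding error, analyze PSTE, and remove its floor. All longer proofs are in the Appendix.

### 3.1 Stationarity over Permutations

Let $N\ge2$, and let $\mathcal P_N$ be the set of $N\times N$ permutation matrices. Matrix norms are entrywise, and $\operatorname{osc}X$ is the largest entry of $X$ minus the smallest. **We write $a\lesssim b$ if $a\le CN^Cb$ for an absolute constant $C$.**

The matrix $\mathcal S^k(\theta)$ is obtained from the entrywise exponential of $\theta$ by $k$ rounds of row normalization followed by column normalization. We allow $k=\infty$. Fix $0<\tau\le1$ and define, with a fixed rule for ties,

$$
S(Z)=\mathcal S^k(Z/\tau),\qquad R(Z)=\arg\max_{P\in\mathcal P_N}\langle P,S(Z)\rangle,\qquad M(Z)=\arg\max_{P\in\mathcal P_N}\langle P,Z\rangle .
$$

Thus $S=P_{\rm GS}$ and $R=P_{\rm real}$. With fresh matrices $\epsilon^t$ of independent standard Gumbel entries, PSTE is

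$$
Z^t=X^t+\epsilon^t,\qquad G^t=DS(Z^t)^\top g^t,\qquad X^{t+1}=X^t-\eta G^t.\tag{2}
$$

The loss $f$ is differentiable. As in [1], given the past and $\epsilon^t$, the stochastic gradient $g^t$ has mean $\nabla f(R(Z^t))$ and second moment at most $\sigma^2$. We assume this at every permutation, so $\|\nabla f\|_2\le\sigma$ on $\mathcal P_N$.

**Property 1.** *There is an $L$-smooth convex loss for which the left side of (1) equals $L^2(N-1)$ for all $T,k,\tau$.*

Indeed, $f(P)=\frac L2\|P-\mathbf 1\mathbf 1^\top/N\|_2^2$ has this squared gradient norm at every permutation. We therefore measure stationarity in the trained variable, through

$$F(X)=\mathbb E f(R(X+\epsilon)).$$

This is the expected loss of the discrete network used in the forward pass. Put

$$
\Delta=\max_{\mathcal P_N}f-\min_{\mathcal P_N}f,\qquad
\rho=\max_{P,Q\in\mathcal P_N}\Big|f(P)-f(Q)-\tfrac12\langle\nabla f(P)+\nabla f(Q),P-Q\rangle\Big|.
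$$

Then $\Delta\le\sqrt{2N}\sigma+\rho$. An $L$-smooth loss has $\rho\le LN/2$. Every quadratic loss, convex or not, has $\rho=0$.

### 3.2 Rounding Error under Gumbel Noise

For a range $B\ge0$, our condition on the Sinkhorn depth is

$$
k\ge 4N^2\,\frac{B+4\log(N/\tau)}{\tau}.\tag{3}
$$

**Lemma 1.** *Assume (3) and $\operatorname{osc}X\le B$. Let the entries of $\epsilon$ be independent with densities at most $e^{-|x|}$, as Gumbel entries are. At $Z=X+\epsilon$,*

$$
\mathbb E\|R-S\|_2^2\le\mathbb E\|M-S\|_1\lesssim\tau,\qquad \Pr(R\ne M)\lesssim\tau^2 .
$$

This replaces the quantity $s_\tau^2+r^{2k}$ in [1, Lemma 1] by $\tau$, with the noise included and a constant independent of $X$.

### 3.3 Convergence of PSTE

**Lemma 2.** *Assume (3) and $\operatorname{osc}X\le B$. The PSTE direction $G$ at $X$ satisfies*

$$
\|\mathbb EG-\nabla F(X)\|_2\lesssim\sigma\tau+\rho,\qquad \mathbb E\|G\|_2^2\lesssim\sigma^2/\tau,\qquad \mathbb E\|G\|_1\lesssim\sigma .
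$$

The Jacobian $DS$ has size $1/\tau$ near a tie, so Lemma 1 alone would give a bias of order one. The gain comes from a cancellation between the two sides of each tie.

**Theorem 1.** *Assume (3), and run (2) from a fixed $X^0$ with $\eta=\sqrt\tau/(\sigma\sqrt T)$. Let $U$ be independent and uniform on $\{0,\dots,T-1\}$. Then*

$$
\mathbb E\|\nabla F(X^U)\|_2^2\lesssim\frac{\sigma\Delta}{\sqrt{\tau T}}+\sigma^2\tau^2+\rho^2+\Delta^2\Pr\Big(\max_{t<T}\operatorname{osc}X^t>B\Big).
$$

*If $B\ge\operatorname{osc}X^0+\tau T$, the last term can be omitted.*

The second statement makes no assumption on the trajectory. For a quadratic loss, the choice $\tau=T^{-1/5}$ gives

$$\mathbb E\|\nabla F(X^U)\|_2^2\lesssim\sigma^2T^{-2/5},$$

with $k=O(T)$ for fixed $N$ and $X^0$.

### 3.4 Removing the Floor by Thresholds

Now use $M$ in the forward pass, with objective $F_0(X)=\mathbb Ef(M(X+\epsilon))$. For every $k$ and $\tau$, this is what the Hungarian algorithm returns on $\log P_{\rm GS}$, since that matrix differs from $Z/\tau$ by row and column constants.

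For an entry $ij$, let $M^+$ and $M^-$ maximize $\langle P,Z\rangle$ subject to $P_{ij}=1$ and $P_{ij}=0$, respectively. Let $z_{ij}$ be the value of $Z_{ij}$ at which they tie. All three depend only on the other entries of $Z$. Write $M^{(ij)}$ for whichever of $M^\pm$ differs from $M$, and put

$$
\lambda_{ij}=e^{X_{ij}-z_{ij}},\qquad \pi_{ij}=1-e^{-\lambda_{ij}},\qquad \psi_{ij}=\lambda_{ij}\big(M_{ij}/\pi_{ij}-1\big).
$$

**Theorem 2.** *Run $X^{t+1}=X^t-\eta G^t$ from any $X^0$, with $U$ as above.*

*(a) Let $g$ be the stochastic gradient at $M$. With $G_{ij}=\frac12\psi_{ij}\langle g,M-M^{(ij)}\rangle$ and $\eta=2/(N\sigma\sqrt T)$,*

$$\mathbb E\|\nabla F_0(X^U)\|_2^2\le 2N\sigma\Delta/\sqrt T+N\rho^2 .$$

*(b) Given the past and $Z$, let $\hat f$ have mean $f(M)$ and second moment at most $v^2$. With $G=\hat f\psi$ and $\eta=\sqrt{2/(NT)}/v$,*

$$\mathbb E\|\nabla F_0(X^U)\|_2^2\le 2v\Delta\sqrt{2N/T}.$$

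**Computation.** Each version evaluates the network at one permutation per step. All thresholds and alternatives $M^{(ij)}$ follow from all-pairs shortest paths in the residual graph of $M$. This costs $O(N^3)$, as does the Hungarian algorithm. The second-moment bound behind (b) is $Nv^2$, compared with $N^2v^2$ for the usual score-function estimator.

## 4. Sharpness of the Bounds

Three examples isolate the roles of $\rho$, $\tau$ and $k$.

**Proposition 1.**

*(a) Let $N=2$. For every $\rho>0$, there is a smooth loss with this value of $\rho$ on which PSTE, started at $0$, has $\|\nabla F(X^t)\|_2^2=\rho^2/9$ for all $t,k,\tau$.*

*(b) Let $N=2$ and $k=\infty$. For every sufficiently small $\tau$, there is a convex quadratic loss with $\sigma=2$ on which the run of Theorem 1, started at $0$, satisfies*

$$\liminf_{T\to\infty}\mathbb E\|\nabla F(X^U)\|_2^2\ge c\tau^2,$$

*where $c>0$ is absolute.*

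*(c) Let $N=3$ and let $B$ exceed an absolute constant. There is an $X$ with $\operatorname{osc}X=B$ such that $\mathbb E\|R-S\|_2^2\ge1/24$ whenever $1\le k\le B/(10\tau)$.*

Thus the floor in Theorem 1 has the optimal order in $\rho$ and $\tau$, and Lemma 1 requires a depth of order $B/\tau$.

## 5. Conclusion

With enough Sinkhorn iterations, PSTE has two sources of persistent error: a temperature bias of order $\tau$ and the error of the trapezoid rule between permutations. Both can prevent convergence to a stationary point. Assignment thresholds remove the first, and loss values remove the second.

# Appendix

## A. Proofs

We use two classical facts. First, $\mathcal S^k(\theta)$ converges to the unique doubly stochastic matrix of the form $(e^{\theta_{ij}+a_i+b_j})$ [19]. This limit is smooth in $\theta$ by the implicit function theorem. Second, by the theorems of Birkhoff and Carathéodory, a doubly stochastic matrix is a convex combination of at most $N^2$ permutation matrices.

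The Gumbel density is $p(x)=ye^{-y}$ with $y=e^{-x}$. It satisfies $p(x)\le e^{-|x|}$ and $|p'(x)|=y|y-1|e^{-y}\le2e^{-|x|}$.

### A.1 Uniform Estimates for the Sinkhorn Iteration

For $y\in\mathbb R^N$ and a symmetric matrix $K$, put

$$\Gamma(y)=\sum_{i<l}|y_i-y_l|,\qquad \Gamma_K(y)=\sum_{i<l}K_{il}|y_i-y_l|.$$

The function $\Gamma$ is a seminorm with $\Gamma(y)\le(N-1)\|y\|_1$. Sorting the entries gives

$$
y=(\min_i y_i)\mathbf 1+\sum_{m=1}^{N-1}\delta_m\mathbf 1_{I_m},\qquad\delta_m\ge0,\tag{4}
$$

where $I_m$ indexes the $m$ largest entries. Both $\Gamma$ and $\Gamma_K$ are additive over this decomposition.

**Lemma 3.** *If $K$ is symmetric, positive semidefinite and doubly stochastic, then $\Gamma(Ky)+\Gamma_K(y)\le\Gamma(y)$.*

**Proof.** By (4) and subadditivity, it suffices to take $y=\mathbf 1_I$. Let $m=|I|$ and $\kappa=\Gamma_K(y)=m-y^\top Ky$. The function $n(x)=\#\{i:(Ky)_i>x\}$ has integral $m$ over $[0,1]$, so

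$$\Gamma(Ky)=\int_0^1n(N-n)=\Gamma(y)-\int_0^1(n-m)^2.$$

Let $J$ index the $m$ largest entries of $Ky$. Since $n$ is integer-valued,

$$\int_0^1(n-m)^2\ge\int_0^1|n-m|=2\Big(m-\int_0^1\min(n,m)\Big)=2(m-\mathbf 1_J^\top Ky).$$

Semidefiniteness gives $2\mathbf 1_J^\top Ky\le\mathbf 1_J^\top K\mathbf 1_J+y^\top Ky\le2m-\kappa$. The last display is therefore at least $\kappa$. $\square$

**Lemma 4.** *(a) For all $\theta,H\in\mathbb R^{N\times N}$, $P\in\mathcal P_N$ and $1\le k\le\infty$,*

$$\|D\mathcal S^k(\theta)[H]\|_1\le8N^3\|H\|_\infty\|\mathcal S^k(\theta)-P\|_1.$$

*(b) If $k\ge4N^2(\operatorname{osc}\theta+3\log N)$, then $\|\mathcal S^k(\theta)-\mathcal S^\infty(\theta)\|_1\le12N^3/k$.*

**Proof.** For $s\ge1$, let $A_s=\mathcal S^s(\theta)$, with row sums $r^s$. Let $Q_s=\operatorname{diag}(r^s)^{-1}A_s$, with column sums $c^s$, so that $A_{s+1}=Q_s\operatorname{diag}(c^s)^{-1}$. Let $Q_0$ be the row normalization of $\exp\theta$. The matrix

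$$K_s=Q_sA_{s+1}^\top=Q_s\operatorname{diag}(c^s)^{-1}Q_s^\top$$

satisfies the hypotheses of Lemma 3.

*Length of the trajectory.* The columns of $A_s$ sum to one, which gives $1/c_j^s=\sum_lA_{s+1,lj}r_l^s$. Hence $r^{s+1}=K_sr^s$, and

$$
d_s:=\|A_{s+1}-A_s\|_1=\sum_{i,j}Q_{s,ij}\big|1/c^s_j-r^s_i\big|\le2\Gamma_{K_s}(r^s)\le2\big(\Gamma(r^s)-\Gamma(r^{s+1})\big).\tag{5}
$$

Since $\|r^1\|_1=N$, the total length $d=\sum_{s\ge1}d_s$ is at most $2N(N-1)$.

*Part (a).* Take $k<\infty$ and $\|H\|_\infty\le1$. Write

$$\log A_{s,ij}=\theta_{ij}-\alpha_i^s+\beta_j^s,\qquad \log Q_{s,ij}=\theta_{ij}-\alpha_i^{s+1}+\beta_j^s,\qquad\beta^0=0.$$

Let $u^s$ be the derivative of $\alpha^s$ along $H$. Then $\|u^1\|_\infty\le1$. For $s\ge1$, the derivative of $\beta_j^s$ is $\sum_lA_{s,lj}(u_l^s-H_{lj})$. Consequently

$$u^{s+1}=Q_sA_s^\top u^s+h^s,\qquad h_i^s=\sum_{j,l}Q_{s,ij}A_{s,lj}(H_{ij}-H_{lj}).$$

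Let $y^k$ be a coordinate vector, and define probability vectors $y^s=A_sQ_s^\top y^{s+1}$ backwards. Then

$$\langle y^k,u^k\rangle=\langle y^1,u^1\rangle+\sum_{s=1}^{k-1}\langle y^{s+1},h^s\rangle .$$

Replacing $A_s$ by $A_{s+1}$ in $h^s$ changes each coordinate by at most $2d_s$. After the replacement, the summand is antisymmetric in $i,l$. Therefore

$$|\langle y^{s+1},h^s\rangle|\le2\Gamma_{K_s}(y^{s+1})+2d_s .$$

Also $\|y^s-K_sy^{s+1}\|_1\le d_s$, so Lemma 3 gives

$$\Gamma_{K_s}(y^{s+1})\le\Gamma(y^{s+1})-\Gamma(y^s)+(N-1)d_s .$$

Summing and using $\Gamma(y^k)=N-1$, we obtain

$$\|u^k\|_\infty\le1+2(N-1)(1+d)+2d\le4N^3-1 .$$

Put $w_{ij}=H_{ij}-u_i^k$, so $|w_{ij}|\le4N^3$. The derivative of $A_{k,ij}$ is $\sum_lA_{k,ij}A_{k,lj}(w_{ij}-w_{lj})$. Column $j$ of the derivative thus has $\ell_1$ norm at most $8N^3(1-\sum_iA_{k,ij}^2)$. If $P_{i_0j}=1$, then

$$1-\sum_iA_{k,ij}^2\le2(1-A_{k,i_0j})=\sum_i|A_{k,ij}-P_{ij}|.$$

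Summing over $j$ proves (a). For $k=\infty$, integrate the inequality along a segment in direction $H$, let $k\to\infty$ by dominated convergence, and shrink the segment.

*Part (b).* Let $\omega=\operatorname{osc}\theta$ and $\Lambda_s=-\sum_i\log A_{s,ii}\ge0$. Every entry of $A_1$ is at least $e^{-\omega}/N^2$, so $\Lambda_1\le N(\omega+2\log N)$. Both $r^s$ and $c^s$ sum to $N$. By the inequalities of Pinsker and Jensen,

$$\Lambda_s-\Lambda_{s+1}=-\sum_i\log r_i^s-\sum_j\log c_j^s\ge\frac{\|r^s-\mathbf 1\|_1^2}{2N}.$$

Thus $\|r^s-\mathbf 1\|_1\le1$ at some time $s_0\le1+2N^2(\omega+2\log N)\le k/2$. This persists because $r^{s+1}-\mathbf 1=K_s(r^s-\mathbf 1)$.

Fix $s\ge s_0$ and drop it from the notation. For every set $I$ of rows, $|\sum_{i\in I}(r_i-1)|\le1/2$. In particular, $Q\ge\frac23A$ entrywise. Put $a_j=\sum_{i\in I}A_{ij}$. Since $xy/(x+y)$ increases in both variables,

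$$
\sum_{i\in I,\,l\notin I}K_{il}\ge\frac23\sum_ja_j(1-a_j)\ge\frac13\operatorname{dist}\Big(\sum_ja_j,\mathbb Z\Big)=\frac13\Big|\sum_{i\in I}(r_i-1)\Big|.
$$

Applying this to the sets in decomposition (4) of $r$ gives

$$\Gamma_K(r)\ge\tfrac13\langle r,r-\mathbf 1\rangle=\tfrac13\|r-\mathbf 1\|_2^2\ge\frac{\Gamma(r)^2}{3N^3}.$$

By Lemma 3, $1/\Gamma(r^s)$ grows by at least $1/(3N^3)$ per step, unless $\Gamma(r^s)$ has already vanished. Hence $\Gamma(r^k)\le3N^3/(k-s_0)\le6N^3/k$. Summing (5) over $s\ge k$ proves (b). $\square$

### A.2 Near Ties between Permutations

Order the permutations $M_1,M_2,\dots$ by decreasing score $\langle Z,\cdot\rangle$, breaking ties arbitrarily. Put $\gamma_m=\langle Z,M_1-M_m\rangle$, with $\gamma_3=\infty$ when $N=2$. Let $\ell$ be the number of rows on which $M_1$ and $M_2$ differ, and define

$$a=\frac1{1+e^{\gamma_2/(\ell\tau)}},\qquad Y=(1-a)M_1+aM_2 .$$

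**Lemma 5.** *For every $Z$, we have $\|\mathcal S^\infty(Z/\tau)-Y\|_1\le6N^3e^{-\gamma_3/(N\tau)}$.*

**Proof.** Write $A=\mathcal S^\infty(Z/\tau)=\sum_m\mu_mM_m$ as a convex combination with at most $N^2$ nonzero weights. The scaling factors cancel in ratios of products along permutations, so

$$\prod_{ij\in M_m}A_{ij}=e^{-\gamma_m/\tau}\prod_{ij\in M_1}A_{ij}.\tag{6}$$

Here a permutation is identified with its support. The left side is at least $\mu_m^N$, whence $w:=\sum_{m\ge3}\mu_m\le N^2e^{-\gamma_3/(N\tau)}$.

Let $b_1$ and $b_2$ be the geometric means of the entries of $A$ on $M_1\setminus M_2$ and $M_2\setminus M_1$. Then $b_m\in[\mu_m,\mu_m+w]$, and (6) gives $(1-a)b_2=ab_1$. Thus $|(1-a)\mu_2-a\mu_1|\le w$.

Since $\mu_1+\mu_2+w=1$, it follows that $|\mu_2-a|\le2w$ and $|\mu_1-(1-a)|\le3w$. Hence $\|A-Y\|_1\le6Nw$. $\square$

**Lemma 6.** *Let the entries of $Z$ be independent with densities at most $1$. Then $\gamma_2$ has density at most $2N^2$. For $N\ge3$, the pair $(\gamma_2,\gamma_3)$ has density at most $12N^4$.*

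**Proof.** Ties have probability zero. Some entry separates $M_1$ from $M_2$, and each is the best permutation with its value at that entry. For a fixed entry $ij$, given the other entries, the difference between these two constrained optima is $\pm Z_{ij}$ plus a constant. A union bound over entries and signs proves the first claim.

Likewise, there are two entries on which $M_1,M_2,M_3$ have three distinct patterns in $\{0,1\}^2$. Each is the best permutation with its pattern. Fix the entries and the ordered patterns, and condition on the rest of $Z$. The two differences between the constrained optima form an affine function of the two free entries. Its determinant is $\pm1$, because any three vertices of the unit square span area $1/2$. The differences therefore have joint density at most $1$. There are at most $24\cdot N^4/2$ choices of entries and patterns. $\square$

### A.3 Proof of Lemma 1

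Call $Z$ *typical* if $\|Z-X\|_\infty\le2\log(1/\tau)$. This fails with probability at most $2N^2\tau^2$. For typical $Z$, condition (3) implies the hypothesis of Lemma 4(b) for $\theta=Z/\tau$, and also $1/k\le\tau$. Put $x=\gamma_2/(N\tau)$ and $y=\gamma_3/(N\tau)$. Together with Lemma 5, we get

$$\|S(Z)-Y\|_1\le12N^3(e^{-y}+\tau)\qquad\text{for typical }Z.\tag{7}$$

Now $\|Y-M\|_1\le2Ne^{-x}$ and $y\ge x$, while $\mathbb Ee^{-x}\lesssim\tau$ by Lemma 6. Since always $\|S-M\|_1\le2N$, we obtain $\mathbb E\|S-M\|_1\lesssim\tau$. The matrix $R$ is a nearest permutation to $S$ in Euclidean norm, so $\|R-S\|_2^2\le\|M-S\|_2^2\le\|M-S\|_1$.

Next suppose that $Z$ is typical and $R\ne M$. In each row, $M$ selects a largest entry of $M+M_2$. Writing $Y=(1-2a)M+a(M+M_2)$ gives

$$\langle Y,M-R\rangle\ge2(1-2a)\ge2\tanh(x/2)\ge\tfrac23\min(x,1).$$

On the other hand, $\langle S,M-R\rangle\le0$. With $C_N=36N^3$, inequality (7) yields

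$$\min(x,1)\le C_N\max(\tau,e^{-y}).$$

We may assume $C_N\tau<1$, since otherwise the claim is trivial. There are two cases.

- If the maximum is $\tau$, then $\gamma_2\le NC_N\tau^2$. This has probability $\lesssim\tau^2$.
- Otherwise $(x,y)$ lies in $\{0\le x\le y:\min(x,1)\le C_Ne^{-y}\}$. This set has area at most $(\log C_N)^2+1$, and $(x,y)$ has density $\lesssim\tau^2$ by Lemma 6.

Adding the probability that $Z$ is not typical completes the proof. $\square$

### A.4 Smoothing and Descent

**Lemma 7.** *Let $\Phi(X)=\mathbb E\varphi(X+\epsilon)$, where $\epsilon$ is Gumbel and $\varphi$ is measurable with values in an interval of length $\Delta$. Then*

$$\|\nabla\Phi(X)\|_2^2\le\operatorname{Var}\varphi(X+\epsilon)\le\Delta^2/4,$$

*and $\nabla\Phi$ is $\Delta$-Lipschitz.*

*Moreover, let $X^{t+1}=X^t-\eta G^t$, and let $\mathcal E_t$ be decreasing events determined before step $t$. Suppose that on $\mathcal E_t$ the conditional mean of $G^t$ is within $b$ of $\nabla\Phi(X^t)$, and its conditional second moment is at most $V$. Then*

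$$\frac1T\sum_{t<T}\mathbb E\big[\mathbf 1_{\mathcal E_t}\|\nabla\Phi(X^t)\|_2^2\big]\le\frac{2\Delta}{\eta T}+\Delta\eta V+b^2.\tag{8}$$

**Proof.** The variables $\xi_{ij}=1-e^{-\epsilon_{ij}}$ are independent, centered and of variance one. Differentiating the density gives

$$D\Phi[H]=\mathbb E[\varphi\langle H,\xi\rangle],\qquad D^2\Phi[H,H]=\mathbb E\Big[\varphi\Big(\langle H,\xi\rangle^2-\sum_{i,j}H_{ij}^2e^{-\epsilon_{ij}}\Big)\Big].$$

Constants may be subtracted from $\varphi$ in both formulas. Cauchy–Schwarz gives the gradient bound. Arranging that $|\varphi|\le\Delta/2$ gives $|D^2\Phi[H,H]|\le\Delta\|H\|_2^2$.

On $\mathcal E_t$, smoothness and Young's inequality now imply

$$\mathbb E[\Phi(X^{t+1})\mid\text{past}]\le\Phi(X^t)-\frac\eta2\|\nabla\Phi(X^t)\|_2^2+\frac\eta2b^2+\frac{\Delta\eta^2}2V.$$

Because the events decrease, $\sum_t\mathbf 1_{\mathcal E_t}(\Phi(X^t)-\Phi(X^{t+1}))$ telescopes and is at most $\Delta$. This proves (8). $\square$

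### A.5 Proof of Lemma 2

*Moments.* By Lemma 4(a) and duality,

$$\|DS^\top g\|_1\le8N^3\tau^{-1}\|g\|_\infty\|S-M\|_1.\tag{9}$$

Condition on $Z$, and then use Lemma 1 and $\|S-M\|_1\le2N$. This gives both moment bounds.

*Replacing $R$ by $M$.* Let $\bar G=\mathbb E[DS^\top\nabla f(M)]$. By (9), Lemma 1, and Lemma 7 applied to $f(R)-f(M)$,

$$
\|\mathbb EG-\bar G\|_2\lesssim\frac\sigma\tau\Pr(R\ne M)\lesssim\sigma\tau,\qquad
\|\nabla F-\nabla F_0\|_2\le\Delta\sqrt{\Pr(R\ne M)}\lesssim\sigma\tau+\rho .
$$

It remains to compare $\bar G$ with $\nabla F_0$, one entry at a time.

*Integration by parts.* Fix $ij$, and use $M^\pm$ and $z_{ij}$ from §3.4. Let $Z^*$ be $Z$ with its $ij$ entry replaced by $z_{ij}$. Put

$$\phi=p(z_{ij}-X_{ij}),\qquad g^\pm=\nabla f(M^\pm),\qquad\Xi=S(Z^*)-\tfrac12(M^++M^-).$$

Conditioning on the other entries gives

$$\partial_{ij}F_0=\mathbb E\big[\phi\,(f(M^+)-f(M^-))\big].\tag{10}$$

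On either side of $z_{ij}$, the matrix $M$ is constant, so $\partial_{ij}S=\partial_{ij}(S-M)$. Integrate by parts on both half-lines. The boundary terms add up to

$$\phi\,\big(\langle S(Z^*)-M^-,g^-\rangle-\langle S(Z^*)-M^+,g^+\rangle\big).$$

Therefore

$$
\bar G_{ij}=\mathbb E\Big[\frac\phi2\langle g^++g^-,M^+-M^-\rangle\Big]+\mathbb E\big[\phi\,\langle\Xi,g^--g^+\rangle\big]-\mathbb E\Big[\frac{p'(\epsilon_{ij})}{p(\epsilon_{ij})}\langle S-M,\nabla f(M)\rangle\Big].\tag{11}
$$

The first term differs from (10) by at most $\rho$.

For the third term, $|p'|$ is at most four times the Laplace density $\frac12e^{-|x|}$. Apply Lemma 1 with the law of $\epsilon_{ij}$ replaced by the Laplace law. The third term is then $\lesssim\sigma\tau$ in absolute value.

*The midpoint term.* We show that $\mathbb E[\phi\|\Xi\|_1]\lesssim\tau$. At $Z^*$, both $M^+$ and $M^-$ are optimal, so $Y=\frac12(M^++M^-)$. Since $p(x)\le e^{-|x|}$,

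$$\mathbb E[\phi\,\mathbf 1\{Z^*\text{ is not typical}\}]\le(1+2N^2)\tau^2.$$

By (7), it suffices to prove $\mathbb E[\phi\,e^{-\gamma_3(Z^*)/(N\tau)}]\lesssim\tau$. This is trivial for $N=2$, so let $N\ge3$.

If $|Z_{ij}-z_{ij}|\le h$, then $\gamma_2(Z)\le h$ and $\gamma_3(Z)\le\gamma_3(Z^*)+h$. By Lemma 6,

$$\Pr\big(|Z_{ij}-z_{ij}|\le h,\ \gamma_3(Z^*)\le b\big)\le12N^4h(b+h).$$

The matrix $Z^*$ does not depend on $Z_{ij}$. Dividing by $2h$ and applying Fatou's lemma as $h\to0$ gives

$$\mathbb E[\phi\,\mathbf 1\{\gamma_3(Z^*)\le b\}]\le6N^4b.$$

Set $b=N\tau u$ and integrate against $e^{-u}\,du$ over $u>0$. The required expectation is at most $6N^5\tau$. The second term of (11) is thus $\lesssim\sigma\tau$ in absolute value. Summing over the $N^2$ entries completes the proof. $\square$

### A.6 Proof of Theorem 1

Let $\mathcal E_t=\{\operatorname{osc}X^s\le B\text{ for all }s\le t\}$. By Lemma 2, inequality (8) applies to $F$ with $b\lesssim\sigma\tau+\rho$ and $V\lesssim\sigma^2/\tau$. Outside $\mathcal E_t$, use $\|\nabla F\|_2^2\le\Delta^2/4$. Substituting $\eta$ proves the first statement.

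Now let $B\ge\operatorname{osc}X^0+\tau T$. Since $\operatorname{osc}H\le\|H\|_1$, leaving the range $B$ before time $T$ requires

$$\eta\sum_{t<T}\mathbf 1_{\mathcal E_t}\|G^t\|_1>\tau T.$$

By Lemma 2, the left side has mean $\lesssim\eta T\sigma=\sqrt{\tau T}$. Markov's inequality shows that the probability of leaving is $\lesssim\min\{1,(\tau T)^{-1/2}\}$.

Finally, $\Delta\le\sqrt{2N}\sigma+\rho$ implies $\Delta^2\le2\sqrt{2N}\sigma\Delta+\rho^2$. The last term of the theorem is therefore absorbed by the others. $\square$

### A.7 Proof of Theorem 2

Fix $ij$, condition on the other entries, and drop the subscripts. Then $M=M^+$ with probability $\pi$, and $\phi=\lambda e^{-\lambda}$. The weight $\psi$ equals $\phi/\pi$ at $M^+$ and $-\phi/(1-\pi)$ at $M^-$. For any function $h$ on these two outcomes,

$$\mathbb E[\psi\,h(M)]=\phi\,\big(h(M^+)-h(M^-)\big),\qquad \mathbb E\psi^2=\frac{\lambda^2e^{-\lambda}}{1-e^{-\lambda}}\le\pi .$$

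The inequality is equivalent to $\lambda\le2\sinh(\lambda/2)$. Removing the conditioning gives

$$\mathbb E\|\psi\|_2^2\le\sum_{i,j}\Pr(M_{ij}=1)=N.$$

In (b), formula (10) shows that $G$ is unbiased, and we may take $V=Nv^2$.

In (a), $\mathbb EG_{ij}$ is the first term of (11), so its bias is at most $\rho\,\mathbb E\phi$. Since $\phi\le\pi\le1$, the squared biases sum to at most $N\rho^2$. Also $\|M-M^{(ij)}\|_2^2\le2N$, so we may take $V=N^2\sigma^2/2$.

In both cases $\eta=\sqrt{2/(VT)}$. Apply (8) with every $\mathcal E_t$ the whole space to obtain the bound $2\Delta\sqrt{2V/T}+b^2$. $\square$

### A.8 Proof of Proposition 1

For $N=2$, put

$$E=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad x(P)=\tfrac12\langle P,E\rangle,\qquad d=\langle X,E\rangle,\qquad W=\langle Z,E\rangle.$$

The two permutations have $x=\pm1$. The columns of $S$ sum to one, so $x(S)=\det S$, which has the sign of $W$. Thus $x(R)=\operatorname{sign}W$ for every $k$.

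The variable $W-d$ is a sum of two independent logistic variables. Its density $q$ is positive and even, has bounded second derivative, and satisfies $q(0)=1/6$. If $\zeta$ is the logistic density, then for $d>0$,

$$q'(d)=\int_0^\infty\zeta'(y)\big(\zeta(d-y)-\zeta(d+y)\big)\,dy<0.$$

We use exact gradients in (a) and (b).

**(a)** Take $f=\frac\rho2\sin(\pi x/2)$. Its gradient vanishes at both permutations, so $X^t=0$ throughout. However, $\nabla F(0)=\rho q(0)E$ has squared norm $\rho^2/9$.

**(b)** Take $f=x^2/2+\beta x$ with $\beta=c_0\tau$, where $0<c_0\le1$ is chosen below. For $k=\infty$, we have $x(S)=\tanh(W/(4\tau))$. With $\chi(y)=\operatorname{sech}^2(y/(4\tau))/(4\tau)$, recursion (2) becomes

$$d^{t+1}=d^t-4\eta\,(\operatorname{sign}W^t+\beta)\,\chi(W^t).$$

We have $\int\chi=2$, $\int|y|\chi=8\tau\log2$ and $\int y^2\chi=O(\tau^2)$. Taylor expansion of $q$ gives, uniformly in $d$,

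$$\mu(d):=\mathbb E[(\operatorname{sign}W+\beta)\chi(W)]=2\beta q(d)-8\tau(\log2)\,q'(d)+O(\tau^2).$$

Choose $c_0$ to be a small absolute constant. There is then $c_1>0$ such that $\operatorname{sign}(d)\mu(d)\ge c_1\tau$ on $1\le|d|\le2$ for all small $\tau$. In this region the drift points inwards.

Each step has size at most $2\eta/\tau$, which is at most $1/2$ for large $T$. To leave $[-2,2]$, the process must move outwards by $1/2$ during some $n$ consecutive steps that all start in the same component of $\{1\le|d|\le2\}$. For a fixed starting time, length and side, Azuma's inequality bounds this probability by

$$\exp\Big(-\frac{(1/2+4c_1\tau\eta n)^2\tau^2}{32n\eta^2}\Big)\le\exp\Big(-\frac{c_1\tau^3}{4\eta}\Big).$$

There are at most $2T^2$ choices, and $\eta$ is proportional to $T^{-1/2}$. The process therefore stays in $[-2,2]$ with probability tending to one. On that interval,

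$$\|\nabla F\|_2=4\beta q(d)\ge4c_0q(2)\tau.$$

**(c)** Let $X=-B$ on the block $\{1,2\}\times\{2,3\}$ and $X=0$ elsewhere. For large $B$, the event $\operatorname{osc}\epsilon\le B/4$ has probability at least $1/2$. On this event, the block entries of $Q_0$ are at most $e^{-3B/(4\tau)}$, and its third-row entries are at least $\frac13e^{-B/(4\tau)}$. The block entries of $A_1$ are thus at most $3e^{-B/(2\tau)}$.

All later row and column sums are at least $1/3$, so one iteration multiplies an entry by at most $9$. For $k\le B/(10\tau)$, the block entries of $S$ are at most $3\cdot9^{k-1}e^{-5k}<1/8$. The third row of $S$ then sums to at least $3/2$. This forces $\|S-P\|_2^2\ge1/12$ for every permutation $P$. $\square$

## B. Discussion and Limitations

Theorem 1 uses a different stationarity measure from (1), for the reason given in Property 1. It is a first-order guarantee and does not certify a globally optimal permutation. In particular, $\nabla F$ is also small when the sampling distribution saturates. The estimates of Lemma 2 hold at every $X$ in the stated range and do not rely on saturation.

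The powers of $N$ in Theorem 1 are large and have not been optimized. We do not claim that the term $(\tau T)^{-1/2}$ is optimal. The experimental setting of [1], with $k=10$ and $\tau=10^{-2}$, lies outside (3). Theorem 2 has no such restriction, but we have not tested its estimators experimentally. Like the theorem of [1], our results concern plain stochastic gradient steps on a fixed loss.
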